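# Nonparametric Relative Error Regression for LTRC Data without the Truncation Times

Claude

*Autonomous unpublished manuscript*

### Abstract

Nonparametric estimators for left-truncated and right-censored (LTRC) data are built on the truncation times. We ask what can be done when none of these times is recorded and their law is unknown. We assume that truncation and censoring are independent of the covariate and of the bounded lifetime, and that failures and censorings both occur throughout a known time window which closes after the last entry. We give a necessary and sufficient condition for the relative error regression function, and the whole law of the covariate and the lifetime, to be identified. It holds unless there is a time interval on which the covariate has no effect on the hazard.

Suppose further that this effect is bounded away from zero on the window and that, besides boundedness conditions, the model has smoothness $\beta$ in the $d$-dimensional covariate and $s\ge2$ in time. We construct an estimator attaining the pointwise minimax rate, which is $n^{-\beta/(2\beta+d)}\vee n^{-s/(2s+1)}$. If $\beta\le sd$, as in the usual case $\beta=2$, then under undersmoothing it has the same normal limit as the kernel estimator which uses the true truncation and censoring laws.

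*Keywords*: change-in-ratio, identification, kernel estimator, minimax rate, relative error, unobserved truncation times.

## 1. Introduction

Let $Y>0$ be a lifetime and $\mathbf X$ an $\mathbb R^d$-valued covariate. The predictor of $Y$ with the least mean squared relative error is (Park and Stefanski 1998)

$$r(\mathbf x)=\frac{\mathbb E[Y^{-1}\mid \mathbf X=\mathbf x]}{\mathbb E[Y^{-2}\mid \mathbf X=\mathbf x]}.\tag{1}$$

Jones, Park, Shin, Vines, and Jeong (2008) studied kernel estimators of this relative error regression (RER) function. Altendji, Demongeot, Laksaci, and Rachdi (2018) treated truncated data, and Bouhadjera, Ould Saïd, and Remita (2019) treated censored data.

Adjoudj, Bey, Guessoum, and Tatachak (2025) combined the two mechanisms. In their model, a truncation time $T$ and a censoring time $W$ are independent of $(\mathbf X,Y)$. With $Z=\min(Y,W)$ and $\delta=\mathbb 1_{\{Y\le W\}}$, the vector $(\mathbf X,Z,T,\delta)$ is seen only if $T\le Z$. They give a uniform rate and a normal limit for a kernel estimator in which the $T_i$ serve to undo the selection.

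**Are the $T_i$ needed?** The question arises whenever a register keeps the age at exit and the reason for exit, but not the age at entry. It matters especially for RER, because (1) gives most weight to the short lifetimes which truncation removes. One expects the answer to be yes. Without censoring, an unknown selection probability cannot be separated from the law of $Y$, and the same is true without a covariate.

We show that censoring and a covariate together change the answer. The subjects censored at time $t$ are a random sample of the survivors at $t$. The covariate composition of the survivors drifts only through deaths, and the composition of the deaths is also observed. The speed of the drift therefore measures the absolute hazard.

The underlying balance equation is old. It is the basis of the change-in-ratio method for wildlife populations (Kelker 1940; Paulik and Robson 1969), and it describes attrition in demography (Vaupel and Zhang 2010). It is also classical that deaths and time-matched survivors determine hazard ratios (Prentice and Breslow 1978). To our knowledge, these ideas have not been used to remove an unobserved left truncation.

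Existing methods for LTRC data use either the $T_i$ (Tsai, Jewell, and Wang 1987; Morenz, Wolock, and Carone 2024) or a specified truncation law (see Sun, Qin, and Huang 2018). Unknown selection on the response has been handled under a structural model. Zhang, Zhang, Huang, Schölkopf, and Glymour (2016) study functional models with independent noise, and Kouridakis, Mehrotra, Kalavasis, and Caramanis (2026) study linear regression. Hoshino, Otsu, and Toyabe (2026) consider the different problem of missing censoring times. We use no regression model, and we require no smoothness of the truncation distribution beyond continuity.

Section 2 describes the model and Section 3 defines the estimator. Section 4 gives the identified set, the asymptotic behaviour of the estimator and the minimax rates. Section 5 contains examples, and the proofs are in Section 6.

## 2. Model and notations

Let $(\mathbf X,Y)$, $W$ and $T$ be independent under $\mathbb P$. Write $F$, $G$ and $L$ for the distribution functions (df's) of $Y$, $W$ and $T$. Put $\bar F=1-F$ and $\bar G=1-G$, and let $b_F$ be the upper endpoint of $F$. Fix known numbers $0<a<\tau$ and put $J=[a,\tau]$. The class $\mathcal M$ consists of the models satisfying the following conditions.

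- **(M1)** $F$, $G$ and $L$ are continuous, $F(a)=G(a)=0$, $L(a)>0$ and $L(\tau)=1$.
- **(M2)** $\tau<b_F<\infty$ and $\bar G(b_F)>0$.
- **(M3)** On $J$, $F$ and $G$ are absolutely continuous, with almost everywhere positive densities $f$ and $g$.

Put $\mu=\mathbb P(T\le Z)$ and $\mathbf P=\mathbb P(\cdot\mid T\le Z)$, with expectation $\mathbf E$. We observe $n$ independent copies of $(\mathbf X,Z,\delta)$ under $\mathbf P$, and nothing else. Two models in $\mathcal M$ are *equivalent* if they give this vector the same law.

Let $P_t$ be the $\mathbb P$-law of $\mathbf X$ given $Y>t$, and $Q_t$ its law given $Y=t$. Independence gives

$$\mathbf P(\mathbf X\in d\mathbf x,Z\in dt,\delta=1)=\mu^{-1}L(t)\bar G(t)\,Q_t(d\mathbf x)\,dF(t),\tag{2}$$

$$\mathbf P(\mathbf X\in d\mathbf x,Z\in dt,\delta=0)=\mu^{-1}L(t)\bar F(t)\,P_t(d\mathbf x)\,dG(t).\tag{3}$$

Let $L^\star$ and $H^\star$ be the df's of $T$ and $Z$ under $\mathbf P$. On $J$, let $p_j$ be the sub-density of $Z$ on $\{\delta=j\}$ under $\mathbf P$, and let $\lambda=f/\bar F$. Then

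$$C(t):=\mathbf P(T\le t\le Z)=\frac{L(t)\bar F(t)\bar G(t)}{\mu}=L^\star(t)-H^\star(t),\qquad p_1=\lambda C,\qquad p_0=\frac{g}{\bar G}\,C.\tag{4}$$

The functions $H^\star$, $p_0$ and $p_1$ are directly observable, whereas $L^\star$ is not.

For a Borel set $E$ we have $\bar F(t)P_t(E)=\int_t^\infty Q_y(E)\,dF(y)$. Hence $t\mapsto P_t(E)$ is absolutely continuous on $J$, and it satisfies the balance equation

$$\frac{d}{dt}P_t(E)=\lambda(t)\{P_t(E)-Q_t(E)\}\quad\text{a.e. on }J.\tag{5}$$

Let $J_0$ be the set of $t\in J$ having a neighbourhood in $J$ on which $u\mapsto P_u$ is constant. By (5), this means that $P_u=Q_u$ for almost all $u$ near $t$. In words, the covariate has no effect on the hazard near $t$.

**Remark 1.** If $Y$ or $W$ can be smaller than $a$, one may discard the observations with $Z_i\le a$. The results then concern the law of $(\mathbf X,Y)$ given $Y>a$, as is customary under left truncation.

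## 3. Definition of the estimator

Fix a measurable map $\phi$ from $\mathbb R^d$ into the unit ball of a separable Hilbert space, for instance a bounded scalar score. For $t\in J$ put

$$A(t)=\int\phi\,dP_t,\qquad B(t)=\int\phi\,dQ_t,\qquad D=A-B.$$

By (2) and (3), $A$ and $B$ are the regression functions of $\phi(\mathbf X)$ on $Z$ among the censored and the uncensored observations, respectively. Equation (5) gives $A'=\lambda D$. Thus, where $D\neq0$,

$$\lambda=\frac{\langle A',D\rangle}{\|D\|^2}.\tag{6}$$

Suppose that $Q_y$ has a density $q(\cdot\mid y)$. Then $r=r_1/r_2$, where $r_l(\mathbf x)=\int y^{-l}q(\mathbf x\mid y)\,dF(y)$. Let $K$ be a kernel on $\mathbb R^d$, let $h=h_n$ be a bandwidth, and write $K_h=h^{-d}K(\cdot/h)$. With $w=\mu/(L\bar G)$, the pseudo-estimator of Adjoudj et al. (2025) is

$$\tilde r_n=\frac{\tilde r_{1n}}{\tilde r_{2n}},\qquad \tilde r_{ln}(\mathbf x)=\frac1n\sum_{i=1}^n\delta_i\,w(Z_i)\,Z_i^{-l}K_h(\mathbf x-\mathbf X_i).\tag{7}$$

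They estimate $w$ from the $T_i$. We estimate it through (6).

Fix $s\ge2$ and put $k=\lceil s\rceil-1$. We use two partitions of $J$ into equal intervals. The first has $\lceil n^{1/(2s+1)}\rceil$ *blocks*, of length $\ell_n$. The second has $\lceil\sqrt n\,\rceil$ *cells* $I_j$. Split $\{1,\dots,n\}$ into two fixed halves, and carry out the following steps for each half $S$.

**Step 1.** On each block, fit a polynomial of degree $k$ by least squares to the pairs $(Z_i,\phi(\mathbf X_i))$ with $i\in S$ and $\delta_i=0$. Call the resulting function $\check A$. On each closed block, let $\hat A$ be the polynomial of degree $k$ which interpolates $\check A$ at $k+1$ equally spaced nodes, both endpoints included. Then $\hat A$ is continuous on $J$.

**Step 2.** Let $N_j$ be the number of uncensored observations of $S$ in $I_j$. On $I_j$, let $\hat B$ be the average of their $\phi(\mathbf X_i)$.

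**Step 3.** With $\hat D=\hat A-\hat B$, put

$$\hat\lambda=\frac{\langle\hat A',\hat D\rangle}{\|\hat D\|^2},\qquad \hat F_S(t)=1-\exp\Big(-\int_a^t\max\{\hat\lambda(u),0\}\,du\Big),\quad t\in J.\tag{8}$$

**Step 4.** Let $F_S^{KM}$ be the Kaplan–Meier estimator computed from $\{i\in S:Z_i>\tau\}$, and let $S^c$ be the other half. For uncensored $i\in S$, put

$$\hat w_i=\begin{cases}|S|\,\hat F_{S^c}(I_j)/N_j,& Z_i\in I_j,\\[2pt] |S|\,\{1-\hat F_{S^c}(\tau)\}\,F_S^{KM}(\{Z_i\}),& Z_i>\tau,\end{cases}\tag{9}$$

where a df is identified with its measure.

The estimator is

$$\hat r_n=\frac{\hat r_{1n}}{\hat r_{2n}},\qquad \hat r_{ln}(\mathbf x)=\frac1n\sum_{i=1}^n\delta_i\,\hat w_i\,Z_i^{-l}K_h(\mathbf x-\mathbf X_i).\tag{10}$$

Undefined quantities are set to zero. Exchanging the two halves is the usual sample-splitting device (Schick 1986).

## 4. Main results

### 4.1. Identification

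This subsection uses only (M1)–(M3). The covariate may be discrete.

**Proposition 1.** *Fix a model in $\mathcal M$. Let $\mathcal U$ be the set of continuous nondecreasing functions $U$ on $J$ such that*

$$U>H^\star\ \text{on }J,\qquad U(\tau)=1,\qquad U=L^\star\ \text{on }J\setminus J_0.$$

*The laws of $(\mathbf X,Y)$ in the equivalent models are exactly those obtained as follows. Keep the kernels $Q_t$ and the law of $Y$ given $Y>\tau$, and take the hazard $p_1/(U-H^\star)$ on $J$ for some $U\in\mathcal U$.*

**Theorem 1.** *For a model in $\mathcal M$, the following statements are equivalent.*

- *(i) $\mathbb P(\max(T,a)\in J_0)=0$.*
- *(ii) All equivalent models have the same law of $(\mathbf X,Y)$ and the same $\mu$.*
- *(iii) All equivalent models have the same function $r$, up to null sets for $\mathbf X$.*

In particular, $r$ is identified whenever $J_0$ is empty. Conditional hazards which cross at isolated times cause no loss of identification.

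**Remark 2.** Censoring and the covariate are both needed. If $\mathbf X$ is independent of $Y$, then $J_0=J$ and (i) fails. If there is no censoring, one can replace $L$ by any other admissible df $L^\circ$ and reweight the law of $(\mathbf X,Y)$ proportionally to $L(Y)/L^\circ(Y)$. This leaves the law of the data unchanged.

### 4.2. Assumptions

Fix $\beta>0$, $s\ge2$, $c\in(0,1)$, and a compact subset $\Omega_0$ of a bounded open set $\Omega\subset\mathbb R^d$. The Hölder norm of order $\alpha$ controls the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones.

- **(A1)** $c\le f,g\le1/c$ on $J$, $\ \min\{L(a),\bar F(\tau),\bar G(b_F)\}\ge c$, and $b_F\le1/c$.
- **(A2)** For $y\in[a,b_F]$, the Hölder norm of order $\beta$ of $q(\cdot\mid y)$ on $\Omega$ is at most $1/c$. For $\mathbf x\in\Omega$, $q(\mathbf x\mid\cdot)$ is $(1/c)$-Lipschitz on $[a,b_F]$. The density of $\mathbf X$ is at least $c$ on $\Omega_0$.
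- **(A3)** On $J$, the Hölder norm of order $s$ of $A$ is at most $1/c$, $B$ is $(1/c)$-Lipschitz, and $\|D\|\ge c$.
- **(A4)** $K$ is Lipschitz and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Moreover $h\to0$ and $nh^d\to\infty$.

Let $\mathcal M_c$ be the set of models in $\mathcal M$ satisfying (A1)–(A3), and put

$$\rho_n=n^{-s/(2s+1)}.$$

**Comments on the assumptions.** The substantive additions to the setting of Adjoudj et al. (2025) are the known window $J$, the presence of failures and censorings throughout $J$, the smoothness in time, and the bound $\|D\|\ge c$. This bound is a quantitative version of $J_0=\emptyset$. For the choice $\phi(\mathbf x)=\mathbb 1_{\{\mathbf x\le\,\cdot\}}$, viewed in $L^2$ of the standard Gaussian measure, $D(t)=0$ holds only when $P_t=Q_t$. The independence of $(T,W)$ from $(\mathbf X,Y)$, which they also assume, is essential here.

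### 4.3. Asymptotic results

**Proposition 2.** *Under (A1) and (A3), for each half $S$ and each $t\in J$,*

$$|\hat F_S(t)-F(t)|+\int_J|\hat F_S-F|=O_{\mathbf P}(\rho_n),\qquad \operatorname*{ess\,sup}_J\big|\hat F_S'/f-1\big|=o_{\mathbf P}(1),$$

*uniformly over the models satisfying these assumptions.*

**Theorem 2.** *Under (A4), uniformly over $\mathcal M_c$, we have for each $\mathbf x\in\Omega_0$*

$$\hat r_n(\mathbf x)-r(\mathbf x)=O_{\mathbf P}\big((nh^d)^{-1/2}+h^\beta+\rho_n\big).$$

*If also $nh^d/\log n\to\infty$, then*

$$\sup_{\mathbf x\in\Omega_0}|\hat r_n(\mathbf x)-r(\mathbf x)|=O_{\mathbf P}\Big(\sqrt{\frac{\log n}{nh^d}}+h^\beta+\rho_n\Big).$$

*If $\beta\le sd$, the term $\rho_n$ can be omitted from both bounds.*

**Theorem 3.** *Fix a model in $\mathcal M_c$ and $\mathbf x\in\Omega_0$. Assume (A4) and $nh^d\rho_n^2\to0$. Then*

$$\sqrt{nh^d}\,\{\hat r_n(\mathbf x)-\tilde r_n(\mathbf x)\}=o_{\mathbf P}(1).$$

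*If also $nh^{2\beta+d}\to0$, then $\sqrt{nh^d}\,\{\hat r_n(\mathbf x)-r(\mathbf x)\}\xrightarrow{\mathscr D}\mathscr N(0,\sigma^2(\mathbf x))$, where*

$$\sigma^2(\mathbf x)=\frac{\mu\int K^2}{r_2^2(\mathbf x)}\int\frac{\{y^{-1}-r(\mathbf x)y^{-2}\}^2}{L(y)\bar G(y)}\,q(\mathbf x\mid y)\,dF(y).$$

*When $\beta\le sd$, the condition $nh^{2\beta+d}\to0$ implies $nh^d\rho_n^2\to0$.*

**Corollary 1.** *Under all the conditions of Theorem 3, put*

$$\hat\sigma_n^2(\mathbf x)=\frac{h^d}{n\,\hat r_{2n}^2(\mathbf x)}\sum_{i=1}^n\delta_i\hat w_i^2\{Z_i^{-1}-\hat r_n(\mathbf x)Z_i^{-2}\}^2K_h^2(\mathbf x-\mathbf X_i).$$

*With $z_{1-\alpha/2}$ the standard normal quantile, the interval $\hat r_n(\mathbf x)\pm z_{1-\alpha/2}\,\hat\sigma_n(\mathbf x)(nh^d)^{-1/2}$ has asymptotic level $1-\alpha$.*

**Remark 3.** For $\beta=2$, the inequality $\beta\le sd$ holds in every dimension. The uniform rate and the variance above are then those of Theorems 1 and 2 of Adjoudj et al. (2025), although no $T_i$ is used. Our uniform bound is in probability, whereas theirs is stated almost surely. Their bandwidth condition is printed as $nh^{d+4}\to\infty$, but their proof uses $nh^{d+4}\to0$.

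The last theorem determines the cost of not observing the $T_i$. We call $\epsilon_n$ the *minimax rate* for a parameter $\theta$ if some estimator has error $O_{\mathbf P}(\epsilon_n)$ uniformly over $\mathcal M_c$ and, for some $c'>0$,

$$\liminf_{n}\ \inf_{\hat\theta}\ \sup_{\mathcal M_c}\mathbf P(|\hat\theta-\theta|\ge c'\epsilon_n)>0.$$

**Theorem 4.** *Suppose that $\phi$ is not constant Lebesgue-almost everywhere and that $c$ is small enough. Let $\mathbf x\in\Omega_0$ and $t\in(a,\tau]$.*

- *(i) Without the $T_i$, the minimax rate is $\rho_n$ for $F(t)$ and $n^{-\beta/(2\beta+d)}\vee\rho_n$ for $r(\mathbf x)$.*
- *(ii) With the $T_i$, $F(t)$ can be estimated at the rate $n^{-1/2}$, and the minimax rate for $r(\mathbf x)$ is $n^{-\beta/(2\beta+d)}$.*

*Thus the truncation times improve the minimax rate for $r(\mathbf x)$ if and only if $\beta>sd$.*

## 5. Application to three examples

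The calculations in this section are exact. We report no simulations.

**A binary covariate.** Let $X$ be uniform on $\{0,1\}$, let the conditional hazard on $J$ be $1+X$, and take $\phi(X)=X$. With $u=e^{t-a}$, the proportions of subjects with $X=1$ among those censored and those dying at time $t$ are

$$A(t)=\frac1{1+u},\qquad B(t)=\frac2{2+u},$$

whatever $L$ and $G$ may be. Formula (6) gives $A'/(A-B)=(2+u)/(1+u)$. This is indeed the hazard of $\bar F(t)=(u^{-1}+u^{-2})/2$.

**Proportional hazards.** Let the conditional hazard on $J$ be $\lambda_0(t)e^{\theta^\top\mathbf x}$. Suppose that $\|\mathbf X\|\le1$ and that $\theta^\top\mathbf X$ is nondegenerate, and take $\phi(\mathbf X)=\mathbf X$. Then

$$\theta^\top\{B(t)-A(t)\}=\frac{\operatorname{Cov}(\theta^\top\mathbf X,e^{\theta^\top\mathbf X}\mid Y>t)}{\mathbb E[e^{\theta^\top\mathbf X}\mid Y>t]}>0.$$

Both $A$ and $B$ are smooth functions of $\int_a^t\lambda_0$. So (A3) holds for some $c$ if $\lambda_0$ is positive and Hölder of order $s-1$.

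**Additive Gaussian errors.** Adjoudj et al. (2025) simulate $Y=e^{X/2}+\epsilon$ with independent normal $X$ and $\epsilon$. Condition this law on $Y\in[a,b_F]$, and let $\phi$ be bounded and strictly increasing. The densities $q(\cdot\mid y)$ form an exponential family, and

$$B'(y)=\operatorname{Cov}\{\phi(X),e^{X/2}\mid Y=y\}/\operatorname{Var}(\epsilon)>0.$$

Hence $A(t)=\mathbb E[B(Y)\mid Y>t]>B(t)$ on $J$. For every $\beta$ and $s$, assumptions (A2) and (A3) hold with some $c>0$.

## 6. Auxiliary results and proofs

### 6.1. Proofs for identification results

**Lemma 1.** *Fix a model in $\mathcal M$. Let $U$ be continuous and nondecreasing on $J$, with $C_U:=U-H^\star>0$ and $U(\tau)=1$. There is a model $\mathbb P_U\in\mathcal M$ with the same observed law of $(Z,\delta)$, the same kernels $Q_t$ and the same law of $Y$ given $Y>\tau$, in which $Y$ has hazard $\lambda_U=p_1/C_U$ on $J$.*

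*Proof of Lemma 1.* On $J$ define

$$\bar F_U(t)=e^{-\int_a^tp_1/C_U},\qquad \bar G_U(t)=e^{-\int_a^tp_0/C_U},\qquad L_U=\frac{\mu_UC_U}{\bar F_U\bar G_U},\qquad \mu_U=\frac{\bar F_U(\tau)\bar G_U(\tau)}{C(\tau)}.$$

Beyond $\tau$, continue $\bar F_U$ and $\bar G_U$ proportionally to $\bar F$ and $\bar G$. Since $dH^\star=(p_0+p_1)\,dt$ on $J$, we have

$$dL_U=\frac{\mu_U\,dU}{\bar F_U\bar G_U}\ge0.$$

Also $L_U(a)>0$, and $L_U(\tau)=1$ because $C_U(\tau)=C(\tau)$. Extend $L_U$ linearly on $[0,a]$ with $L_U(0)=0$. Together with the kernels $Q_t$, these df's define a model in $\mathcal M$.

By (4), both on $J$ and beyond $\tau$,

$$\mu_U^{-1}L_U\bar G_U\,dF_U=\mu^{-1}L\bar G\,dF,\qquad \mu_U^{-1}L_U\bar F_U\,dG_U=\mu^{-1}L\bar F\,dG.$$

The two right-hand sides together have mass one. So $\mu_U=\mathbb P_U(T\le Z)$, and the observed law of $(Z,\delta)$ is unchanged. □

*Proof of Proposition 1.* Mark the quantities of an equivalent model with $^\circ$. By (2), (3) and (M3), $Q^\circ_t=Q_t$ and $P^\circ_t=P_t$ for almost all $t\in J$. The second equality extends to all of $J$ by continuity. Applying (5) to a countable determining class of sets gives

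$$(\lambda^\circ(t)-\lambda(t))(P_t-Q_t)=0\quad\text{a.e. on }J.$$

Suppose that $C^\circ(t_0)\ne C(t_0)$. By continuity and (4), $\lambda^\circ\ne\lambda$ almost everywhere near $t_0$. Hence $P_t=Q_t$ almost everywhere there, and $t_0\in J_0$. This shows that $U=C^\circ+H^\star$ belongs to $\mathcal U$, and $\lambda^\circ=p_1/(U-H^\star)$.

Given $Z>\tau$, the pair $(Z,\delta)$ is an ordinary right-censored observation. By (M2), it determines the law of $Y$ given $Y>\tau$. Equation (2) then determines $Q_t$ for $F$-almost all $t>\tau$.

Conversely, let $U\in\mathcal U$. Under $\mathbb P_U$, the law $P_t^U$ of $\mathbf X$ given $Y>t$ equals $P_t$ for $t\ge\tau$. On $J$, the function $P_t^U(E)$ solves the linear equation $y'=\lambda_U\{y-Q_t(E)\}$. So does $P_t(E)$, because $\lambda_U=\lambda$ off $J_0$ and $P_t=Q_t$ almost everywhere on $J_0$. The two solutions agree at $\tau$, hence on $J$. By (2), (3) and Lemma 1, the models are equivalent. □

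*Proof of Theorem 1.* Assume (i). Then $a\notin J_0$, since $L(a)>0$. Any $U\in\mathcal U$ therefore agrees with $L^\star$ at both endpoints of each component of $J_0$. The measure $dL^\star=\mu^{-1}\bar F\bar G\,dL$ gives no mass to these components, so monotonicity forces $U=L^\star$. By Proposition 1 and its proof, the law of $(\mathbf X,Y)$ and the function $C$ on $J$ are determined. By (4), so are $G$ on $J$ and $\mu=\bar F(\tau)\bar G(\tau)/C(\tau)$. This proves (ii), which implies (iii).

Now assume that (i) fails. We first find $U_0\in\mathcal U$ which is affine with positive slope on an open interval $I\subset J_0$. If $L^\star$ gives mass to $J_0$, take a short compact interval in $J_0$ of positive mass and replace $L^\star$ by its chord there. Otherwise $a\in J_0$ and $L^\star$ is constant on some $[a,t_1]\subset J_0$, and we subtract $\varepsilon(t_1-t)_+$ from $L^\star$. Since $\min_JC>0$, we have $U_0>H^\star$ if the interval, or $\varepsilon$, is small enough.

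The model $\mathbb P_{U_0}$ is equivalent to the original one and has the same set $J_0$. We may therefore suppose that $U_0=L^\star$.

For almost all $t\in I$, $Q_t$ equals a fixed law $Q$. Put $\psi(y)=y^{-1}-y^{-2}\int r\,dQ$, and shrink $I$ so that $\psi'$ does not vanish on $I$. Let $\vartheta_1,\vartheta_2\ge0$ be nonzero smooth functions supported inside the left and right halves of $I$, respectively. For small $\varepsilon_1,\varepsilon_2>0$,

$$U=L^\star+\varepsilon_1\vartheta_1-\varepsilon_2\vartheta_2\in\mathcal U.$$

By the intermediate value theorem, we can choose $\varepsilon_1$ and $\varepsilon_2$ so that $\int_I\lambda_U=\int_I\lambda$. Then $F_U=F$ outside $I$, and $F_U\le F$ on $I$ with strict inequality at the midpoint. Since $\mathbb E[Y^{-1}-r(\mathbf X)Y^{-2}]=0$,

$$\mathbb E_U[Y^{-1}-r(\mathbf X)Y^{-2}]=\int_I\psi\,d(F_U-F)=\int_I\psi'\,(F-F_U)\ne0.$$

So $r$ is not the RER function of the equivalent model $\mathbb P_U$, and (iii) fails. □

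### 6.2. Proofs for consistency and normality results

Below, $M$ denotes a finite constant which may change from line to line and does not depend on $n$ or on the model. Stochastic orders are uniform in the model unless stated otherwise.

*Proof of Proposition 2.* By (A1), $c^3\le p_0,p_1\le c^{-2}$ and $c\le\lambda\le c^{-2}$ on $J$. Note also that $\ell_n^s\asymp(n\ell_n)^{-1/2}\asymp\rho_n$.

Let $V_i=(1,u_i,\dots,u_i^k)^\top$, where $u_i\in[0,1]$ is the relative position of $Z_i$ in its block. Let $E_n$ be the event on which the following hold:

- every block contains at most $Mn\ell_n$ censored observations of $S$;
- in every block, the sum of $V_iV_i^\top$ over these observations has least eigenvalue at least $n\ell_n/M$;
- $|N_j/\mathbf EN_j-1|\le n^{-1/8}$ for every cell.

The expectation of each matrix is bounded below by a constant multiple of $n\ell_n\big(\int_0^1u^{i+j}du\big)_{0\le i,j\le k}$, and $\mathbf EN_j\asymp\sqrt n$. Bernstein's inequality and a union bound give $\mathbf P(E_n)\to1$.

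We work on $E_n$, and write $\mathbf E_0$ for the expectation given all the $(Z_i,\delta_i)$. Conditionally, the $\mathbf X_i$ are independent, with laws $P_{Z_i}$ or $Q_{Z_i}$.

*(a) The error of $\hat A$.* On each block, $\check A(t)$ is a linear combination of at most $Mn\ell_n$ values $\phi(\mathbf X_i)$. The coefficients are bounded by $M/(n\ell_n)$ and reproduce polynomials of degree $k$. Therefore

$$\mathbf E_0\|\check A(t)-A(t)\|^2\le M\{\ell_n^{2s}+(n\ell_n)^{-1}\}\le M\rho_n^2.$$

Let $\pi$ be the Taylor polynomial of $A$ of degree $k$ at an endpoint of a block. On that block, $\|A-\pi\|+\ell_n\|A'-\pi'\|\le M\ell_n^s$. Writing $\hat A-\pi$ in the Lagrange basis of the nodes gives

$$\mathbf E_0\sup_{\text{block}}\big\{\|\hat A-A\|^2+\ell_n^2\|\hat A'-A'\|^2\big\}\le M\rho_n^2.\tag{11}$$

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the $L^2(J)$ and $L^\infty(J)$ norms. Summing (11) over the blocks yields

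$$\|\hat A-A\|_2=O_{\mathbf P}(\rho_n),\qquad\|\hat A'-A'\|_2=O_{\mathbf P}(\rho_n/\ell_n),$$

$$\|\hat A-A\|_\infty+\|\hat A'-A'\|_\infty=O_{\mathbf P}(\ell_n^{s-3/2})=o_{\mathbf P}(1).$$

*(b) The error of $\hat B$.* Since $B$ is Lipschitz, $\hat B-B=\xi_j+O(n^{-1/2})$ on $I_j$. The $\xi_j$ are conditionally independent and centred, with $\mathbf E_0\|\xi_j\|^2\le Mn^{-1/2}$ and $\mathbf E_0\|\xi_j\|^4\le M/n$. There are $O(\sqrt n)$ cells, so $\max_j\|\xi_j\|=o_{\mathbf P}(1)$. Combining this with (a) gives

$$\|\hat D-D\|_2=O_{\mathbf P}(n^{-1/4}),\qquad\|\hat D-D\|_\infty=o_{\mathbf P}(1).$$

In particular, $\|\hat D\|\ge c/2$ on $J$ with probability tending to one.

*(c) The error of $\hat\lambda$.* Put $\Gamma(u)=u/\|u\|^2$, so that $\|\Gamma(u)-\Gamma(v)\|=\|u-v\|/(\|u\|\|v\|)$. Since $A'=\lambda D$, we have the exact identity

$$\hat\lambda-\lambda=\langle\Gamma(\hat D),\Xi\rangle,\qquad\Xi=(\hat A'-A')-\lambda(\hat A-A)+\lambda(\hat B-B).\tag{12}$$

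Hence $\|\hat\lambda-\lambda\|_\infty=o_{\mathbf P}(1)$. This proves the second assertion of the proposition. It also shows that the maximum in (8) is inactive with probability tending to one.

Replacing $\Gamma(\hat D)$ by $\Gamma(D)$ in (12) changes the integral over $[a,t]$ by at most

$$M\|\hat D-D\|_2\|\Xi\|_2=O_{\mathbf P}(n^{-1/4}\rho_n/\ell_n+n^{-1/2})=O_{\mathbf P}(\rho_n),$$

because $\ell_n\ge n^{-1/5}/M$.

The function $\Gamma(D)$ is bounded and Lipschitz. After an integration by parts, the first two terms of $\Xi$ therefore contribute at most

$$M\big\{\|\hat A(t)-A(t)\|+\|\hat A(a)-A(a)\|+\|\hat A-A\|_2\big\}.$$

For the third term, the variables $\int_{I_j}\lambda\langle\Gamma(D),\xi_j\rangle$ are conditionally independent and centred, with total variance $O(1/n)$. By Kolmogorov's inequality, their partial sums are uniformly $O_{\mathbf P}(n^{-1/2})$. The bias of $\hat B$ and the last incomplete cell add $O(n^{-1/2})$.

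Altogether,

$$|\hat F_S(t)-F(t)|\le\Big|\int_a^t(\hat\lambda-\lambda)\Big|\le M\|\hat A(t)-A(t)\|+\zeta_n,$$

where $\zeta_n=O_{\mathbf P}(\rho_n)$ does not depend on $t$. The first assertion now follows from (11). □

**Lemma 2.** *Assume (A1) and (A3). Let $\Psi$ be the set of 1-Lipschitz functions on $[a,b_F]$ which are bounded by one. For each half $S$, with maxima taken over its uncensored observations:*

- *(i) $\max_i\hat w_i=O_{\mathbf P}(1)$;*
- *(ii) $\sup_{\psi\in\Psi}\big||S|^{-1}\sum_{i\in S}\delta_i\hat w_i\psi(Z_i)-\int\psi\,dF\big|=O_{\mathbf P}(\rho_n)$;*
- *(iii) for a fixed model, $\max_i|\hat w_i-w(Z_i)|=o_{\mathbf P}(1)$.*

*Proof of Lemma 2.* Consider first the observations in $J$. Proposition 2 gives $\max_j\hat F_{S^c}(I_j)=O_{\mathbf P}(n^{-1/2})$, and $N_j\ge\sqrt n/M$ on $E_n$. This gives (i) on $J$.

The weights $\hat w_i/|S|$ give each cell the mass $\hat F_{S^c}(I_j)$. So this part of the sum in (ii) equals $\int_J\psi\,d\hat F_{S^c}+O(n^{-1/2})$. Integration by parts gives

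$$\Big|\int_J\psi\,d(\hat F_{S^c}-F)\Big|\le|\hat F_{S^c}(\tau)-F(\tau)|+\int_J|\hat F_{S^c}-F|=O_{\mathbf P}(\rho_n).$$

Next, $\mathbf EN_j=|S|\int_{I_j}w^{-1}dF$. Proposition 2 therefore gives, uniformly in $j$ and in $Z_i\in I_j$,

$$\hat w_i=\{1+o_{\mathbf P}(1)\}\,\frac{F(I_j)}{\int_{I_j}w^{-1}dF}.$$

Since $w$ is continuous and positive on $J$, this proves (iii) there.

Now let $m$ be the number of observations of $S$ beyond $\tau$. Then $m/|S|=C(\tau)+O_{\mathbf P}(n^{-1/2})$, and $C(\tau)\ge c^2$. Given $m$, these observations form a right-censored sample with continuous survival functions $\bar F_\tau=\bar F/\bar F(\tau)$ and $\bar G_\tau=\bar G/\bar G(\tau)$. Let $R(t)$ be the number at risk, $Z_{\max}$ the largest time, and $G_S^{KM}$ the Kaplan–Meier estimator of $G_\tau$. We use three published results.

1. For an absolute constant $C_0$ and all $u>0$, the probability that $\sqrt m\sup_t\bar G_\tau(t)|F_S^{KM}(t)-F_\tau(t)|>u$ is at most $2.5e^{-2u^2+C_0u}$ (Bitouzé, Laurent, and Massart 1999).
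2. The suprema over $t\le Z_{\max}$ of $\bar F_S^{KM}(t)/\bar F_\tau(t)$ and of $m\bar F_\tau(t)\bar G_\tau(t)/R(t)$ are bounded in probability, with tail bounds free of $m$ and of the laws (Gill 1983, Lemmas 2.6 and 2.7).
3. For fixed laws, $\sup_{t<Z_{\max}}|G_S^{KM}(t)-G_\tau(t)|\to0$ in probability (Wang 1987).

At an uncensored time,

$$F_S^{KM}(\{Z_i\})=\frac{\bar F_S^{KM}(Z_i-)}{R(Z_i)}=\frac1{m\,\bar G_S^{KM}(Z_i-)}.$$

Recall that $\bar G_\tau\ge c$ on $[\tau,b_F]$. The first expression and result 2 give (i). Result 1, integration by parts and $\hat F_{S^c}(\tau)-F(\tau)=O_{\mathbf P}(\rho_n)$ give (ii). The second expression and result 3 give, uniformly in $i$,

$$\hat w_i=\frac{\bar F(\tau)}{C(\tau)\bar G_\tau(Z_i)}+o_{\mathbf P}(1)=w(Z_i)+o_{\mathbf P}(1).$$

This proves (iii). □

*Proof of Theorem 2.* Put $\psi_{\mathbf x}(y)=y^{-l}\int K_h(\mathbf x-\mathbf u)q(\mathbf u\mid y)\,d\mathbf u$. By (A2) and (A4), for large $n$ and all $\mathbf x\in\Omega_0$,

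$$\psi_{\mathbf x}/M\in\Psi,\qquad\Big|\int\psi_{\mathbf x}\,dF-r_l(\mathbf x)\Big|\le Mh^\beta.$$

The statistic $\hat r_{ln}(\mathbf x)$ is a convex combination, over the two halves, of

$$\frac1{|S|}\sum_{i\in S}\delta_i\hat w_i\psi_{\mathbf x}(Z_i)+\frac1{|S|}\sum_{i\in S}\delta_i\hat w_i\big\{Z_i^{-l}K_h(\mathbf x-\mathbf X_i)-\psi_{\mathbf x}(Z_i)\big\}.\tag{13}$$

By Lemma 2(ii), the first term is $r_l(\mathbf x)+O_{\mathbf P}(h^\beta+\rho_n)$, uniformly in $\mathbf x$.

Let $\mathcal G$ be generated by the data of $S^c$ and by $(Z_i,\delta_i)_{i\in S}$. The weights $\hat w_i$, $i\in S$, are $\mathcal G$-measurable. Given $\mathcal G$, the second term of (13) is a sum of independent centred variables. By Lemma 2(i), we may restrict attention to an event in $\mathcal G$, of probability arbitrarily close to one, on which the weights are bounded by a constant. On this event, each summand and the total conditional variance are $O(1/(nh^d))$. So the second term is $O_{\mathbf P}((nh^d)^{-1/2})$ at each point.

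On the same event, the second term is Lipschitz in $\mathbf x$ with constant $O(h^{-d-1})$. A net of $\Omega_0$ with mesh $h^{d+1}/n$ has polynomially many points. When $nh^d/\log n\to\infty$, the conditional Bernstein inequality and a union bound over this net give the uniform order $\sqrt{\log n/(nh^d)}$.

Since $r_2\ge c^3$ on $\Omega_0$ and $r_1$ is bounded there, both bounds pass to the ratio. Finally,

$$(nh^d)^{-1/2}\vee h^\beta\ge n^{-\beta/(2\beta+d)},$$

and the right-hand side is at least $\rho_n$ when $\beta\le sd$. □

*Proof of Theorem 3.* Apply (13) with $\hat w_i-w(Z_i)$ in place of $\hat w_i$. The first term is $O_{\mathbf P}(\rho_n)$, by Lemma 2(ii) and Chebyshev's inequality. The conditional variance of the second term is at most

$$M(nh^d)^{-1}\max_i|\hat w_i-w(Z_i)|^2=o_{\mathbf P}\big((nh^d)^{-1}\big).$$

Hence $\hat r_{ln}(\mathbf x)-\tilde r_{ln}(\mathbf x)=o_{\mathbf P}((nh^d)^{-1/2})$ for $l=1,2$, which proves the first assertion.

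Next, $\tilde r_{2n}(\mathbf x)\{\tilde r_n(\mathbf x)-r(\mathbf x)\}$ is the average of the independent variables

$$\Delta_i=\delta_iw(Z_i)\{Z_i^{-1}-r(\mathbf x)Z_i^{-2}\}K_h(\mathbf x-\mathbf X_i).$$

By (2), (A1) and (A2),

$$|\Delta_i|\le Mh^{-d},\qquad\mathbf E\Delta_i=O(h^\beta),\qquad h^d\,\mathbf E\Delta_i^2\to r_2^2(\mathbf x)\sigma^2(\mathbf x).$$

Lindeberg's condition holds because $nh^d\to\infty$, and Slutsky's lemma gives the normal limit. The last assertion follows from $(nh^d\rho_n^2)^{2s+1}=nh^{2sd+d}$. □

*Proof of Corollary 1.* We have $h^dn^{-1}\sum_i\delta_iK_h^2(\mathbf x-\mathbf X_i)=O_{\mathbf P}(1)$. By Lemma 2(iii) and Theorem 2,

$$\hat\sigma_n^2(\mathbf x)=\frac{h^d}{n\,r_2^2(\mathbf x)}\sum_i\Delta_i^2+o_{\mathbf P}(1).$$

The leading term has mean tending to $\sigma^2(\mathbf x)$ and variance $O(1/(nh^d))$. Moreover $\sigma^2(\mathbf x)>0$, because $F$ is continuous and the density of $\mathbf X$ is positive at $\mathbf x$. □

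### 6.3. Proof for the minimax result

*Proof of Theorem 4.* *(a) Upper bounds.* For (i), use Proposition 2 and Theorem 2 with $h=n^{-1/(2\beta+d)}$.

For (ii), let $C_S$ be the empirical version of $C$ on the half $S$, and replace (8) by

$$\hat F_S(t)=1-\exp\Big(-\frac1{|S|}\sum_{i\in S}\frac{\delta_i\mathbb 1_{\{Z_i\le t\}}}{C_S(Z_i)}\Big).$$

On $J$, $C\ge c^3$ and the total variation of $1/C$ is at most $2c^{-6}$. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts therefore give $\sup_J|\hat F_S-F|=O_{\mathbf P}(n^{-1/2})$. In particular, $\max_j\hat F_S(I_j)=O_{\mathbf P}(n^{-1/2})$. The proofs of Lemma 2(i)–(ii) and Theorem 2 then apply with $n^{-1/2}$ in place of $\rho_n$.

*(b) A reference model.* We use the two-point bound of Tsybakov (2009, Theorem 2.2): if two laws of the sample have Kullback–Leibler divergence at most $M$, every test between them has an error probability of at least $e^{-M}/4$. It suffices to find pairs of models in $\mathcal M_c$ with separated parameters and with $\chi^2$-divergence $O(1/n)$ for one observation.

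Since $\phi$ is not almost everywhere constant, there are smooth compactly supported densities $v_0$ and $v_1$, positive on the closure of $\Omega$, with $\int\phi v_0\ne\int\phi v_1$. Let $Y$, $W$ and $T$ be uniform on $[a,2\tau]$, $[a,3\tau]$ and $[0,\tau]$, respectively, and let

$$q(\cdot\mid y)=v_0+\frac y{4\tau}(v_1-v_0).$$

As $q$ is affine in $y$, the law $P_u$ has density $q(\cdot\mid\nu(u))$, where $\nu(u)=\mathbb E[Y\mid Y>u]=\tau+u/2$. Thus

$$D(u)=\frac{\tau-u/2}{4\tau}\int\phi\,(v_1-v_0),$$

which is bounded away from zero on $J$. The model belongs to $\mathcal M_c$ for small $c$.

*(c) The lower bound $\rho_n$.* Let $\vartheta\ge0$ be a nonzero smooth function supported in $(0,1)$, and put

$$U(u)=L^\star(u)+\varepsilon\,\ell_n^{s-1}\vartheta\{(u-a)/\ell_n\}.$$

The derivative of $L^\star$ is bounded below on $J$, and $s\ge2$. So $U$ is nondecreasing for a small fixed $\varepsilon>0$, and Lemma 1 gives a model $\mathbb P_U$. Put $\eta=\int_J(\lambda-\lambda_U)$. Then $\eta\asymp\ell_n^s\asymp\rho_n$, and

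$$\bar F\le\bar F_U\le e^\eta\bar F,\qquad\bar F_U=e^\eta\bar F\ \text{ on }[a+\ell_n,\infty).\tag{14}$$

The hazard $\lambda_U$ has bounded Hölder norm of order $s-1$. Hence

$$\nu_U(u)=\mathbb E_U[Y\mid Y>u]=u+\frac{1}{\bar F_U(u)}\int_u^{2\tau}\bar F_U$$

has bounded Hölder norm of order $s$ on $J$. By (14), $\nu_U-\nu$ is $O(\eta)$ and vanishes beyond $a+\ell_n$. The densities of $F_U$ and $G_U$ converge uniformly on $J$ to $f$ and $g$, and $L_U(a)\to L(a)$. So $\mathbb P_U\in\mathcal M_c$ for small $c$ and large $n$.

The two observed laws differ only in the conditional density of $\mathbf X$ for a subject censored in $[a,a+\ell_n]$. Since $q(\cdot\mid\nu(u))\ge(v_0+v_1)/4$, their $\chi^2$-divergence is at most

$$M\int_a^{a+\ell_n}(\nu_U-\nu)^2p_0=O(\ell_n^{2s+1})=O(1/n).$$

By (14), $F(t)-F_U(t)=(e^\eta-1)\bar F(t)\asymp\rho_n$ for large $n$. This is the lower bound for $F(t)$.

For $r(\mathbf x)$, put $\psi(y)=\{y^{-1}-r(\mathbf x)y^{-2}\}q(\mathbf x\mid y)$. Then $\int\psi\,dF=0$, so $\int_a^{2\tau}\psi'\bar F=-\psi(a)$. Also $\psi(a)<0$, because $r(\mathbf x)>a$. By (14),

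$$r_{2,U}(\mathbf x)\{r_U(\mathbf x)-r(\mathbf x)\}=\int\psi\,d(F_U-F)=\int_a^{2\tau}\psi'\,(\bar F_U-\bar F)=(e^\eta-1)\{-\psi(a)+O(\ell_n)\}.$$

Hence $r_U(\mathbf x)-r(\mathbf x)\asymp\rho_n$.

*(d) The lower bound $n^{-\beta/(2\beta+d)}$.* Take $h=n^{-1/(2\beta+d)}$ and a smooth compactly supported function $\omega$ with $\int\omega=0$ and $\omega(0)=1$. In the reference model, replace $q$ by

$$q^\circ(\mathbf u\mid y)=q(\mathbf u\mid y)+h^\beta\,\omega\{(\mathbf u-\mathbf x)/h\}\,\{y-r(\mathbf x)\}.$$

For large $n$ this is a density. The functions $A$ and $B$ change by affine functions with coefficients $O(h^{\beta+d})$, so the new model lies in $\mathcal M_c$ for small $c$.

The observed law of $(Z,\delta,T)$ is unchanged. The conditional densities of $\mathbf X$ given $(Z,\delta,T)$ change by $O(h^\beta)$, on a set of volume $O(h^d)$ where they are bounded below. So the $\chi^2$-divergence is $O(h^{2\beta+d})=O(1/n)$, even if $T$ is observed. Finally,

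$$r_2^\circ(\mathbf x)\{r^\circ(\mathbf x)-r(\mathbf x)\}=h^\beta\,\mathbb E\big[\{Y-r(\mathbf x)\}^2/Y^2\big]\asymp h^\beta.$$

This completes the proof of (i) and (ii). □

## 7. Conclusion

In the LTRC model (M1)–(M3), the covariates of the censored subjects can replace the truncation times. The RER function is identified exactly when $\max(T,a)$ almost surely avoids the periods during which the covariate has no effect on the hazard. Under (A1)–(A4) with $\beta\le sd$, the kernel estimator keeps its rate and, with undersmoothing, its normal limit. For $\beta>sd$, and for the marginal distribution function, a loss is unavoidable and its order is $n^{-s/(2s+1)}$. We have not treated the rates for $s<2$ or for a function $D$ with isolated zeros, nor the data-driven choice of $s$ and $h$.
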